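# Ensemble Sampling Can Need More Models Than Time Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble sampling replaces the fresh posterior draws of Thompson sampling with draws from $M$ persistent models. Its original analysis claimed that an ensemble logarithmic in the horizon $T$ keeps normalized per-period regret within $\epsilon$ of Thompson sampling at every parameter value. The proof was later withdrawn. This paper shows that the claim is false and finds the correct ensemble size. With $K$ actions it is $\Theta(T\min\{\sqrt K,T\}/\epsilon)$, and the worst case occurs in dimension four. When $K$ is unrestricted, we obtain the worst-case loss exactly. Linear and quadratic ensembles are needed even for independent Gaussian arms. For Bayesian regret under a correct prior, order $K/\epsilon^2$ models are necessary, up to logarithmic factors.

## 1 Introduction

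Thompson sampling (TS) draws a new model from the posterior in every period. Ensemble sampling (ES), proposed by Lu and Van Roy [9], trains $M$ perturbed models incrementally and follows a randomly chosen one. For linear-Gaussian bandits with $K$ actions, Theorem 3 of [9] asserted that

$$\mathrm{Regret}(T,\pi^{\rm ES},\theta)\le \mathrm{Regret}(T,\pi^{\rm TS},\theta)+\epsilon\,\Delta(\theta)\,T\tag{1}$$

whenever $M\ge \frac{4K}{\epsilon^2}\log\frac{4KT}{\epsilon^3}$. Here $\theta$ is the true parameter and $\Delta(\theta)$ is the range of mean rewards. The authors conjectured that the dimension $N$ could take the place of $K$. An erratum withdrew the proof, which evaluates Thompson sampling along histories generated by the ensemble, but gave no counterexample.

Subsequent work compares ensemble sampling with *bounds* on the regret of Thompson sampling. Qin et al. [13] recover its Bayesian bound up to an additive term proportional to $T\sqrt{K\log(6TM)/M}$. With inflated perturbations and bounded $\theta$, ensembles that grow at most logarithmically in $T$ attain $\tilde O(\sqrt T)$ regret [5, 6, 7, 8]. The strongest lower bound we know of, due to Janz, Akhavan and Szepesvári [6], shows that $M\le N/2$ can cause linear regret. It does not grow with the horizon. Phan et al. [12] show that adversarially chosen posterior errors can cause linear regret, and Hamidi and Bayati [4] show that a mismatched prior can do so for exact Thompson sampling. None of these results decides (1).

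We determine, up to a universal constant, the ensemble size for which (1) holds. For small $\epsilon$ it exceeds the $T$ models that Thompson sampling itself uses. The main tool is a construction under which the posterior updates of a four-dimensional bandit execute a program of our choice. Our program tests whether models are being reused and punishes the agent if they are. We also give counterexamples in the independent-arm bandit used in the experiments of [9], and a lower bound for the Bayesian version of (1).

## 2 Problem formulation

We work in the setting of [9].

**Example 1 (linear bandit).** The action set $\mathcal A\subset\mathbb R^N$ is finite. The agent has prior $N(\mu_0,\Sigma_0)$ on $\theta$, with $\Sigma_0$ positive definite. Choosing $A_t$ in period $t=0,\dots,T-1$ yields $R_{t+1}=\theta^\top A_t+W_{t+1}$, where the noise terms are i.i.d. $N(0,\sigma_w^2)$.

**Example 2 (independent arms).** This is the case $\mathcal A=\{e_1,\dots,e_K\}$, $\mu_0=0$, $\Sigma_0=I$, $\sigma_w=1$.

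Let $R^*=\max_a\theta^\top a$ and $\Delta(\theta)=R^*-\min_a\theta^\top a$. The conditional regret of a policy $\pi$ is

$$\mathrm{Regret}(T,\pi,\theta)=\mathbb E\Big[\sum_{t=0}^{T-1}(R^*-\theta^\top A_t)\,\Big|\,\theta\Big].$$

Our object of study is the smallest $\epsilon$ for which (1) is always true:

$$\Gamma_N(K,T,M)=\sup\frac{\mathrm{Regret}(T,\pi^{\rm ES},\theta)-\mathrm{Regret}(T,\pi^{\rm TS},\theta)}{\Delta(\theta)\,T}.$$

The supremum ranges over linear bandits with dimension at most $N$ and at most $K$ actions, and over $\theta$ with $\Delta(\theta)>0$. Setting $N$ or $K$ to $\infty$ removes that restriction. We write $\Phi$ for the standard normal distribution function.

## 3 Algorithms

Both algorithms fit one template. Model $m$ has an independent *seed* $\xi_m$, consisting of a prior draw $\tilde\theta_{0,m}$ and i.i.d. perturbations $\tilde W_{1,m},\dots,\tilde W_{T,m}\sim N(0,\sigma_w^2)$. The update rule of [9] can be written as

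$$\tilde\theta_{t,m}=\tilde\theta_{0,m}+\sigma_w^{-2}\,\Sigma_t\sum_{s<t}A_s\big(R_{s+1}+\tilde W_{s+1,m}-A_s^\top\tilde\theta_{0,m}\big),\tag{2}$$

where $\Sigma_t=(\Sigma_0^{-1}+\sigma_w^{-2}\sum_{s<t}A_sA_s^\top)^{-1}$. In period $t$ the agent picks an index $m_t$ and plays $A_t=\arg\max_a\tilde\theta_{t,m_t}^\top a$, breaking ties by a fixed rule.

Ensemble sampling draws the indices independently and uniformly from $\{1,\dots,M\}$. For a fixed history and a fresh seed, (2) is an exact posterior sample; this is Lemma 4 of [9], which the erratum does not affect. Thompson sampling is therefore the case $m_t=t+1$.

The two algorithms thus differ only through repeated indices. Let $J_n$ be the number of distinct values among $m_0,\dots,m_{n-1}$ under ensemble sampling, and let $C_n=n-J_n$ be the number of repeats.

## 4 Analysis of the ensemble size for the linear bandit

Our main result characterizes the worst-case loss.

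**Theorem 3.** *There is a universal constant $c>0$ such that, for all $K\ge2$, $T\ge2$, $M\ge1$ and $4\le N\le\infty$,*

$$c\,\min\Big\{1,\frac{T\sqrt K}{M},\frac{T^2}{M}\Big\}\le\Gamma_N(K,T,M)\le\min\Big\{1,\frac{T\sqrt K}{M},\frac{T^2}{M}\Big\}.$$

*Moreover, $\Gamma_1(2,T,M)\ge\frac1{64}\min\{1,T/M\}$.*

For $\epsilon<c$, the ensemble size needed for (1) is therefore $\Theta(T\min\{\sqrt K,T\}/\epsilon)$. The size proposed in [9] is adequate up to horizons of order $\sqrt K\epsilon^{-1}\log(K/\epsilon)$, and no further. The conjecture fails in every dimension. In fact, restricting the dimension to four improves the worst case by at most a constant factor.

When the number of actions is unrestricted, no constant is lost.

**Theorem 4.** *For $4\le N\le\infty$,*

$$\Gamma_N(\infty,T,M)=\frac1T\sum_{n=1}^T\mathbb P(C_n\ge1).$$

*If uniform sampling is replaced by any rule for choosing $m_t\in\{1,\dots,M\}$, even an adaptive one, the corresponding supremum is at least $1-M/T$. For $M\le T$, cycling through the models attains this value.*

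In the worst case, then, the first reuse of a model forfeits the rest of the horizon. A better index rule removes the superlinear cost, but no rule achieves (1) with fewer than $(1-\epsilon)T$ models.

The expression in Theorem 3 also governs how well a truncated random permutation can be distinguished from a random function [3, 15]. Our upper bound follows quickly from an information inequality of Blanc [2]. The contribution here is the lower bound: an agent that only performs Gaussian updates and linear maximization can be made to run an order-optimal test against itself, with the outcome appearing in its regret.

Appendix A contains full proofs. We outline the lower bound here.

*Sketch of Proof.* Take a narrow prior and a large $\theta$. The posterior covariance then barely changes, and playing $a$ moves every model by nearly the same multiple of $(\theta^\top a)a$. If all actions share a large first coordinate, the first coordinate of each model records the cumulative mean reward. It acts as a counter. We choose the actions so that the counter selects a group of actions and the seed selects an action within the group. The reward of that action is the next increment of the counter.

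We sort seeds into about $K/3$ rare classes and store the class counts in the digits of the counter. At a deadline, the program checks whether enough distinct classes have appeared. If not, it locks onto the worst action.

With fresh seeds, the time needed to collect these classes has standard deviation $O(T/\sqrt K)$. Ensemble sampling wastes about $T^2/M$ draws on repeats. For a suitable deadline, its failure probability is larger by an amount of order $(T^2/M)/(1+T/\sqrt K)$, capped at a constant. ∎

## 5 Further examples

The four-dimensional instances above place $\theta$ extremely far into the tail of the prior. We now consider moderate parameters, and then parameters drawn from the prior.

### 5.1 Gaussian bandits with independent arms

Both the linear and the quadratic requirement arise in Example 2.

**Theorem 5.** *Let $T\to\infty$ with $M=M(T)$. In each case below, Example 2 has parameters $\theta$ with $\|\theta\|_\infty\le80\sqrt{\log T}$ for which $\mathrm{Regret}(T,\pi^{\rm TS},\theta)=o(\Delta(\theta)T)$ and the stated bound holds.*

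*(a) If $M=o(T)$ and $K=2$, then $\mathrm{Regret}(T,\pi^{\rm ES},\theta)\ge(\frac12-o(1))\Delta(\theta)T$.*

*(b) If $M=o(T^2)$ and $K=T^{512}$, then $\mathrm{Regret}(T,\pi^{\rm ES},\theta)=(1-o(1))\Delta(\theta)T$.*

In (a), no model is optimistic enough to leave the worse arm. In (b), an ordinary arm is harmless after one pull but ends all exploration after two. Thompson sampling is unlikely to pull such an arm twice, whereas a reused model returns to its favorite. We have not optimized the exponent 512. The proof is in Appendix B.

### 5.2 Bayesian regret

Lu and Van Roy also state (1) averaged over the prior. The examples above do not refute that version. The next result shows that its ensemble size $K/\epsilon^2$ cannot be improved beyond logarithmic factors.

**Theorem 6.** *There is an $M_0$ with the following property. For all $M\ge M_0$ and $K\ge3$, some linear bandit with at most $K$ actions satisfies*

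$$\mathbb E\big[\mathrm{Regret}(T,\pi^{\rm ES},\theta)-\mathrm{Regret}(T,\pi^{\rm TS},\theta)\big]\ge\frac{\min\{1,\sqrt{K/M}\}}{(\log M)^{13}}\;\mathbb E[\Delta(\theta)]\,T,$$

*where $T=\lceil M\log^2M\rceil$ and $\theta$ is drawn from the agent's prior.*

The instance has highly informative actions that are rarely optimal, in the spirit of the revealing actions of Russo and Van Roy [14]. Thompson sampling tries nearly all of them, while most are favored by no member of the ensemble. The proof is in Appendix C.

## 6 Conclusion

An ensemble that must track Thompson sampling at every parameter value offers essentially no saving in the number of models, and uniform sampling can raise that number to order $T^2$. This is compatible with the guarantees of [5, 6, 7, 8, 13], which control regret without reproducing the behavior of Thompson sampling.

Two questions remain open. One is whether $\tilde O(K/\epsilon^2)$ models suffice for the Bayesian version of (1). The other is the worst case in dimensions two and three.

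## A Proof of Theorems 3 and 4

We first describe the programs that a bandit can execute. A *counter machine* consists of:

- an initial integer $x_0$;
- a partition of $\mathbb Z$ into finitely many nonempty intervals $S_1<S_2<\cdots$;
- for each $j$, a partition of $\mathbb R$ into finitely many intervals $Q_{j,1}<Q_{j,2}<\cdots$ of positive length, called *cells*;
- an integer increment $r_{j,i}$ for each pair $(j,i)$, which we call a *rule*.

On input $z_t$, the machine applies the rule with $x_t\in S_j$ and $z_t\in Q_{j,i}$, and sets $x_{t+1}=x_t+r_{j,i}$.

Our inputs will be $z_t=Z_{m_t}$, where $Z_1,Z_2,\dots$ are i.i.d. $N(0,1)$ and independent of the indices. Superscripts TS and ES indicate which indices are used.

**Lemma 7.** *Suppose a counter machine has at most $K$ rules and $\rho=\max r_{j,i}-\min r_{j,i}>0$. Then*

$$\Gamma_4(K,T,M)\ge\frac{\mathbb E[x_T^{\rm TS}]-\mathbb E[x_T^{\rm ES}]}{\rho T}.$$

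*Proof.* Define

$$B_j=\sum_{l<j}\big(\max S_l+\tfrac12\big),\qquad D_{j,i}=\sum_{l<i}\sup Q_{j,l}.$$

Taking consecutive differences shows two things. For an integer $x$, the unique maximizer of $jx-B_j$ is the $j$ with $x\in S_j$. For $z$ not a cell endpoint, the unique maximizer of $iz-D_{j,i}$ over $i$ is the $i$ with $z\in Q_{j,i}$.

For $\eta>0$, create one action per rule,

$$a_{j,i}=\big(\eta^{-1}+j,\ \ \eta^3 i,\ \ -B_j-\eta^6D_{j,i},\ \ \eta^4r_{j,i}\big),$$

and set

$$\mu_0=(x_0,0,1,0),\qquad\Sigma_0=\eta^6I,\qquad\sigma_w=1,\qquad\theta=(0,0,0,\eta^{-9}).$$

Then $\theta^\top a_{j,i}=\eta^{-5}r_{j,i}$ and $\Delta(\theta)=\eta^{-5}\rho$. Write $\tilde\theta_{0,m}=\mu_0+\eta^3\zeta_m$ with $\zeta_m\sim N(0,I)$, and let $Z_m$ be the second coordinate of $\zeta_m$.

Fix a realization of all $\zeta$, $W$ and $\tilde W$ in which no $Z_m$ is a cell endpoint, and let $\eta\to0$. The following estimates are uniform over the finitely many models and rule sequences of length at most $T$. Let $r_s$ be the increment attached to $A_s$, and put $x_t=x_0+\sum_{s<t}r_s$.

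Since $\|A_s\|=O(\eta^{-1})$, we have $\Sigma_t=\eta^6(I+O(\eta^4))$. The residual in (2) is $\eta^{-5}r_s+O(\eta^{-1})$. Hence

$$\tilde\theta_{t,m}=\tilde\theta_{0,m}+\sum_{s<t}r_s\,\eta A_s+O(\eta^4).$$

As $\eta A_s=(1+O(\eta),O(\eta^4),O(\eta),O(\eta^5))$, the vector $\nu=\tilde\theta_{t,m}$ satisfies

$$\nu=\big(x_t+O(\eta),\ \ \eta^3Z_m+O(\eta^4),\ \ 1+O(\eta),\ \ O(\eta^3)\big).$$

Therefore

$$\nu^\top a_{j,i}=\eta^{-1}\nu_1+(j\nu_1-B_j\nu_3)+\eta^6\big(iZ_m-D_{j,i}+O(\eta)\big).$$

The first term is common to all actions. The second does not depend on $i$ and equals $jx_t-B_j+O(\eta)$. For small $\eta$, the maximizer is thus the rule with $x_t\in S_j$ and $Z_m\in Q_{j,i}$.

So, almost surely, the agent follows the machine for all small enough $\eta$, simultaneously for all index sequences. Its total mean reward is $\eta^{-5}(x_T-x_0)$. Divide by $\Delta(\theta)T$ and apply bounded convergence. ∎

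*Proof of Theorem 4.* For the upper bound, run a copy of Thompson sampling that shares the noise and seeds of ensemble sampling until the first repeated index, and uses fresh seeds from then on. The $n$th actions agree unless $C_n\ge1$, and each disagreement costs at most $\Delta(\theta)$. The same coupling gives the bound $1-M/T$ for cycling.

For the lower bound, take $k$ cells of equal Gaussian probability, an integer $L\ge2^k$, and $x_0=0$. Use the counter intervals

$$(-\infty,-1],\ \{0\},\ \{1\},\ \dots,\ \{2^k-2\},\ [2^k-1,\infty).$$

At $x\in\{0,\dots,2^k-2\}$, an input in cell $i$ adds $2^{i-1}$ if that binary digit of $x$ is zero. Every other rule adds $-L$.

The $n$th increment is $-L$ if two of the first $n$ inputs share a cell, and lies in $[0,2^k]$ otherwise. Under Thompson sampling, a shared cell has probability at most $T^2/k$. Under ensemble sampling, it occurs whenever $C_n\ge1$. Apply Lemma 7, let $L\to\infty$, and then let $k\to\infty$.

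For an arbitrary index rule, a shared cell is certain once $n>M$. The simulation in Lemma 7 holds for all index sequences at once, so the same instances give the lower bound $1-M/T$. ∎

This machine has exponentially many rules. To obtain Theorem 3 we need a more economical test, and we begin by counting repeats.

**Lemma 8.** *Let $\lambda_n=\mathbb E[C_n]$. Then*

$$\lambda_n\ge\frac{n(n-1)}{4\max\{M,n\}},\qquad\mathbb P(C_n\ge\lambda_n/2)\ge\frac{\lambda_n}{4(\lambda_n+2)}.$$

*Proof.* For $i<n$, the index $m_i$ is a repeat with probability

$$1-(1-1/M)^i\ge\tfrac12\min\{1,i/M\}\ge\frac{i}{2\max\{M,n\}}.$$

Summing over $i$ gives the first claim.

Deleting $m_i$ lowers the number of repeats by one if its value occurs elsewhere, and otherwise leaves it unchanged. At most $2C_n$ positions are of the first kind. The Efron–Stein inequality gives $\mathrm{Var}(C_n)\le2\lambda_n$. The second claim now follows from the Paley–Zygmund inequality. ∎

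Our test counts distinct values, as coincidence tests for uniformity do [11]. Take $k$ *marked* cells of Gaussian probability $p$ each. The rest of the line forms cell $k+1$, which is omitted if $kp=1$. Let $U_n$ be the number of marked cells hit by the first $n$ inputs.

**Lemma 9.** *There is a universal $c_1>0$ such that, for all $k\ge1$, $n\ge16$ and $M\ge1$, some $p\in(0,1/k]$ and integers $d\ge1$ and $n'$ with $\max\{2,d\}\le n'\le8n$ satisfy*

$$\mathbb P(U_{n'}^{\rm ES}<d)-\mathbb P(U_{n'}^{\rm TS}<d)\ge c_1\min\Big\{1,\frac{n\sqrt k}{M},\frac{n^2}{M}\Big\}.$$

*Proof.* Put $h=\min\{k,n\}$, $p=h/(kn)$ and $d=\lceil h/2\rceil$. Let $\tau$ be the number of i.i.d. inputs needed to hit $d$ marked cells.

Under ensemble sampling, list the inputs at the first appearance of each index, and extend the list with fresh normals. This list is i.i.d. and independent of the indices. The difference in the lemma therefore equals

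$$\mathbb P(J_{n'}<\tau\le n'),\tag{3}$$

with $\tau$ independent of the indices.

The variable $\tau$ is a sum of $d\le h$ independent geometric variables with parameters $q_i=(k-i)p\ge h/(2n)$, for $0\le i<d$. Hence $\mathbb E[\tau]\le2n$ and

$$\mathrm{Var}(\tau)=\sum_{i<d}\frac{1-q_i}{q_i^2}\le s^2,\qquad s:=\frac{2n}{\sqrt k}.$$

For $k\le n$, the variance bound uses $q_i\ge k/(2n)$. For $k>n$, it uses $q_i\ge\frac12$ and $1-q_i=i/k\le n/k$.

Markov's inequality, applied to the number of marked inputs, gives $\mathbb P(\tau\le n/8)\le(h/8)/d\le\frac14$. Also $\mathbb P(\tau>8n)\le\frac14$ and $\mathbb P(|\tau-\mathbb E\tau|\ge2s)\le\frac14$. Thus, with probability at least $\frac14$, $\tau$ lies in a fixed set of at most $4s+1$ consecutive integers within $(n/8,8n]$.

Let $\lambda=\lambda_{\lceil n/8\rceil}>0$ and $w=\lceil\lambda/2\rceil$, so that $w\ge(\lambda+2)/4$. Split that set into at most $(4s+1+w)/w$ runs of length at most $w$. Let $n'$ be the last element of the most probable run. Then $\max\{2,d\}\le n'\le8n$ and $C_{n'}\ge C_{\lceil n/8\rceil}$. By Lemma 8, (3) is at least

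$$\mathbb P(C_{n'}\ge w)\,\mathbb P(n'-w<\tau\le n')\ge\frac{\lambda}{4(\lambda+2)}\cdot\frac{w}{4(4s+1+w)}\ge\frac{\lambda}{16(\lambda+16s+6)}.$$

The result follows from $\lambda\ge n^2/(512\max\{M,n\})$ and $16s+6\le38n/\min\{\sqrt k,n\}$. ∎

We now run this test with $O(k)$ rules. Storing memory in the digits of one number is a standard way to embed computation in a dynamical system [10].

**Lemma 10.** *The lower bound on $\Gamma_4$ in Theorem 3 holds for $K\ge7$ and $T\ge512$.*

*Proof.* Apply Lemma 9 with $k=\lfloor(K-4)/3\rfloor\ge K/9$ and $n=\lfloor T/32\rfloor\ge T/64$. Let $\beta=n'+1\ge3$ and $x_0=n'\beta^{k+2}$. For a large integer $L$, consider the following machine, which has at most $3k+4\le K$ rules.

| Counter value | Increment |
|---|---|
| $x\ge\beta^{k+2}$, input in cell $i$ | $\beta^i-\beta^{k+2}$ |
| $\beta^{k+1}\le x<\beta^{k+2}$ | $-\beta^{k+1}$ |
| $2\beta^i\le x<\beta^{i+1}$, for $1\le i\le k$ | $-\beta^i$ |
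| $\beta^i\le x<2\beta^i$, for $1\le i\le k$ | $1-\beta^i$ |
| $d\le x<\beta$ | $0$ |
| $x<d$ | $-L$ |

The first row applies for exactly $n'$ steps. Afterward, the coefficient of $\beta^i$ in the base-$\beta$ expansion of the counter is the number of inputs that fell in cell $i$. No carries occur, because $n'<\beta$.

Each of the next $n'$ steps lowers the leading nonzero digit by one. The units digit gains one whenever the digit of a marked cell drops to zero. Thus $x_{2n'}=U_{n'}$, and

$$x_T=U_{n'}-L\,(T-2n')\,\mathbb I(U_{n'}<d).$$

We have $2n'\le T/2$, and $\rho/L\to1$ as $L\to\infty$. By Lemma 7, $\Gamma_4(K,T,M)$ is at least half the difference in Lemma 9. ∎

A one-dimensional example covers small $K$ and small $T$.

**Lemma 11.** *For $T\ge2$, $\Gamma_1(2,T,M)\ge\frac1{64}\min\{1,T/M\}$.*

*Proof.* Let $\mathcal A=\{0,1\}$ and $\theta=1$. Take the prior $N(\mu_0,1)$ with $\Phi(\mu_0)=p:=1/T$. Action 0 leaves the models unchanged. Once action 1 has been played, every model converges to 1 as $\sigma_w\to0$.

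In this limit, the $n$th action is 0 with probability $\mathbb E[(1-p)^{J_n}]$ under ensemble sampling and $(1-p)^n$ under Thompson sampling. Since $(1-p)^n\ge\frac14$ and $(1-p)^{-C_n}\ge1+pC_n$, Lemma 8 gives

$$\Gamma_1(2,T,M)\ge\frac p{4T}\sum_{n=1}^T\lambda_n\ge\frac{T^2-1}{48\,T\max\{M,T\}}\ge\frac{T}{64\max\{M,T\}}.\qquad∎$$

**Lemma 12.** *For $K\ge2$, $\Gamma_\infty(K,T,M)\le T\sqrt K/M$.*

*Proof.* We may assume $T\sqrt K<M$. Fix $\theta$ and run ensemble sampling. Let $H_t$ be the history of actions and rewards, let $\xi=(\xi_1,\dots,\xi_M)$, and let $I_t=I(\xi;H_t)$ be their mutual information. Write $p_t$ for the Thompson sampling distribution at $H_t$. Write $\hat p_t$ and $\bar p_t$ for the laws of $A_t$ given $(H_t,\xi)$ and given $H_t$, respectively.

We first show that $I_t\le4Kt/M$. This is a case of [2, Theorem 2], and we include a short derivation. Agrawal [1, Theorem I.3] proves that the empirical distribution $\hat p$ of $M$ i.i.d. draws from a law $p$ on $K$ points satisfies

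$$\mathbb E\big[e^{u\,d_{\rm KL}(\hat p\|p)}\big]\le(1-u/M)^{-(K-1)},\qquad0\le u<M.$$

This applies to $\hat p_t$ when $\xi$ is drawn independently of $H_t$. The chain rule and the Donsker–Varadhan inequality with $u=M/2$ give

$$I_{t+1}-I_t=\mathbb E[d_{\rm KL}(\hat p_t\|\bar p_t)]\le\mathbb E[d_{\rm KL}(\hat p_t\|p_t)]\le\frac2M(I_t+K\log2).$$

Since $I_0=0$ and $2t/M\le\sqrt2$, we get $I_t\le K(e^{2t/M}-1)\log2\le4Kt/M$.

The index $m_t$ is independent of $(H_t,\xi)$. Convexity, data processing and independence of the seeds yield

$$\mathbb E[d_{\rm KL}(\bar p_t\|p_t)]\le\frac1M\sum_{m=1}^MI(\xi_m;H_t)\le\frac{I_t}M.$$

Summing over $t$, the divergence between the two algorithms' laws of $H_T$ is at most $2KT^2/M^2$. By Pinsker's inequality, their total variation distance is at most $T\sqrt K/M$. The claim follows because $\sum_t(R^*-\theta^\top A_t)$ lies in $[0,\Delta(\theta)T]$. ∎

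We can now assemble Theorem 3. The upper bound follows from Lemma 12 and Theorem 4, since $\mathbb P(C_n\ge1)\le\min\{1,T^2/M\}$. Lemma 10 gives the lower bound for $K\ge7$ and $T\ge512$. In the remaining cases $\min\{\sqrt K,T\}\le512$, and Lemma 11 suffices. ∎

## B Proof of Theorem 5

Let $b=\sqrt{\log T}$. As in [9], index noise and perturbations by action and pull number, which does not change the law of the process. After $n$ pulls of arm $k$, model $m$ assigns it the value

$$Y_{m,k,n}=\frac{\zeta_{m,k}+n\theta_k+\sum_{i\le n}(W_{k,i}+\tilde W_{m,k,i})}{n+1},$$

where all $\zeta$, $W$ and $\tilde W$ are independent standard normals, independent of the indices. This value has mean $n\theta_k/(n+1)$ and variance at most $\min\{1,2/(n+1)\}$. A Gaussian of variance at most one deviates from its mean by more than $3b$ with probability at most $2T^{-9/2}$.

**Part (a).** Let $q=(MT)^{-1/2}$, so that $Mq\to0$ and $Tq\to\infty$. Define $y$ by $\Phi(-y)=q$, and take $\theta=(y,20b)$. Then $y\to\infty$ and eventually $y\le2b$. By Mills' ratio, $\Phi(-y\pm1/y)=\Theta(q)$.

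Put $X_t=Y_{m_t,1,t}$. Arm 2 is first pulled at the first $t$ with $\zeta_{m_t,2}>X_t$. Let $\mathcal E$ be the event that $|X_t-y|\le1/y$ for all $y^6<t<T$. For these $t$, the mean of $X_t$ is within $1/(2y)$ of $y$, so

$$\mathbb P(\mathcal E^c)\le\sum_{t>y^6}2e^{-t/(16y^2)}\to0.$$

Under ensemble sampling, $\zeta_{m_t,2}>X_t$ has probability $\frac12$ at $t=0$. It has probability at most $e^{-y^2/16}$ for each $1\le t\le y^6$. On $\mathcal E$, a later occurrence requires $\max_m\zeta_{m,2}>y-1/y$, which has probability $O(Mq)$. Hence arm 2 is never pulled with probability $\frac12-o(1)$.

Under Thompson sampling, on $\mathcal E$, arm 2 is pulled no later than the first $t>y^6$ with $\zeta_{m_t,2}>y+1/y$, if that time is below $T$. That time has mean $O(y^6+1/q)=o(T)$. With probability $1-o(1)$, all $O(T^2)$ values $Y_{m_t,k,n}$ are within $3b$ of their means. In that case arm 1 never has value above $5b$, while arm 2 has value at least $7b$ once pulled. The regret is therefore $o(\Delta(\theta)T)$.

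**Part (b).** Let a fraction $q\sim T^{-1/2}M^{-1/4}$ of the arms be *good*, with mean $80b$. The others are *ordinary*, with mean $55b$. Then $qT\to\infty$ and $q\sqrt M\to0$.

Let $F_m=\arg\max_k\zeta_{m,k}$ be the favorite arm of model $m$, and let $V_m=\zeta_{m,F_m}$. The favorites are i.i.d. uniform. Since $K=e^{(32b)^2/2}$, we have $\mathbb P(V_m\notin[31b,33b])=o(1/T)$.

At most $T$ models are used. With probability $1-o(1)$, all used models $m,m'$ and all $0\le n\le T$ satisfy

$$31b\le V_m\le33b,\qquad\Big|Y_{m',F_m,n}-\frac{n\theta_{F_m}+\mathbb I(m'=m)V_m}{n+1}\Big|\le3b.$$

Indeed, given $\zeta_m$, each of these $O(T^3)$ differences is a centered Gaussian of variance at most one. On this event, the case $n=0$ shows that distinct used models have distinct favorites. Every used model values every unpulled arm at most $33b$, and its own unpulled favorite at least $31b$. Pulled favorites are valued as follows.

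| Status of arm $F_m$ | Model | Value |
|---|---|---|
| ordinary, pulled once | other than $m$ | $\le30.5b$ |
| ordinary, pulled once | $m$ | $\ge40b$ |
| ordinary, pulled at least twice | any | $>33b$ |
| good, pulled at least once | any | $\ge37b$ |

Extend the index sequence to all $t\ge0$. Let $\tau_g$ be the first $t$ with $F_{m_t}$ good, and let $\tau_r$ be the first $t$ at which the index is a repeat. By the first row, $F_{m_t}$ is pulled whenever $t\le\tau_g$ and $t<\tau_r$.

Under Thompson sampling, $\tau_r=\infty$. By the first and last rows, the good arm found at $\tau_g$ is pulled from then on. Since $\mathbb E[\tau_g]\le1/q=o(T)$, the regret is $o(\Delta(\theta)T)$.

Under ensemble sampling, the birthday bound gives $\mathbb P(\tau_g\le\tau_r)\le q\,\mathbb E[\tau_r]=O(q\sqrt M)\to0$. If $\tau_r<\tau_g$, the second row shows that an ordinary arm receives a second pull at $\tau_r$. By the third row, no unpulled arm is chosen afterward. Thus, with probability $1-o(1)$, no good arm is ever pulled. ∎

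## C Proof of Theorem 6

All limits are as $M\to\infty$, uniformly in $K$. Put $\ell=\log M$, $\delta=1/\ell$, and

$$k=\min\Big\{\Big\lfloor\frac{K-1}2\Big\rfloor,\Big\lfloor\frac M{\ell^{12}}\Big\rfloor\Big\},\qquad\gamma=\frac1{\ell^{3}}\sqrt{\frac kM},\qquad q=\frac1{k\ell},\qquad p=\frac1{M\ell}.$$

Define $y$ and $z$ by $\Phi(-y)=q$ and $\Phi(-z)=p$. Then $y\to\infty$ and $y<z\le2\sqrt\ell$. Shifting either threshold by $O(\delta)$ changes its tail probability by a factor $1+o(1)$. Let

$$g=k\gamma q=\ell^{-4}\sqrt{k/M}.$$

We will use the bounds $k/M\le g/\ell^2$ and $kp\le g/\ell^3$.

Let $\sigma_w=1$ and $\theta=(\theta_1,\dots,\theta_k,1)$, with $\theta_j$ i.i.d. $N(0,1)$. We remove the degeneracy of the last coordinate at the end. There are $2k+1$ actions: the zero vector, actions $u_j$ with mean $\gamma(\theta_j-y)$, and *probes* $v_j$ with mean $\ell^2(\theta_j-z)$. Write $\zeta_{m,j}$ for coordinate $j$ of $\tilde\theta_{0,m}$.

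**Lemma 13.** *Under either algorithm, there is an event $\mathcal E$ of probability $1-O(M^{-6})$ on which the following hold for all $j\le k$.*

*(i) $|\theta_j|\le4\sqrt\ell$.*

*(ii) Coordinate $j$ of each model $m$ is within $\delta$ of $\zeta_{m,j}$ until $v_j$ has been played, and within $\delta$ of $\theta_j$ afterward.*

*Proof.* Claim (i) follows from a union bound. For (ii), index noise by action and pull number. After $n$ plays of $u_j$ and $n'$ plays of $v_j$, the coordinate is

$$Y=\frac{\zeta_{m,j}+P\theta_j+G}{1+P},\qquad P=\gamma^2n+\ell^4n',$$

where $G\sim N(0,2P)$ is independent of $\zeta_{m,j}$ and $\theta_j$. Thus $Y-\zeta_{m,j}$ and $Y-\theta_j$ are centered Gaussians with variances $2P/(1+P)$ and $2/(1+P)$.

The first variance is at most $4\ell^{-4}$ if $n'=0$ and $n\le T/k$. The second is at most $2\ell^{-4}$ if $n'\ge1$. In each case, a deviation beyond $\delta$ has probability at most $2e^{-\ell^2/8}$. A union bound over polynomially many tuples $(m,j,n,n')$ excludes all such deviations.

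It remains to keep $n\le T/k$ while $n'=0$. Call period $t$ *eligible* for $j$ if $\zeta_{m_t,j}\ge y-\delta$. This has probability at most $2q$. A binomial variable reaches a level $r$ of at least six times its mean with probability at most $2^{-r}$. Under Thompson sampling, there are therefore at most $T/k$ eligible periods, except with probability $2^{-T/k}$. Under ensemble sampling, first bound the number of models with $\zeta_{m,j}\ge y-\delta$ by $M/(10k)$. Then apply the same inequality to the indices. Since $M/k\ge\ell^{12}$, all these failure probabilities sum to $O(M^{-6})$.

An action is played only if its estimated mean is nonnegative. By induction on time, until $v_j$ is played, $u_j$ is played only in eligible periods. Its count thus stays at most $T/k$. ∎

Define the *loss* of an algorithm as $\mathcal L=\mathbb E\sum_t\max\{0,-\theta^\top A_t\}$. Its Bayesian regret lies between $\mathcal L$ and $\mathcal L+T\,\mathbb E[R^*]$. The inequality $\mathbb E(\theta_j-y)_+\le\Phi(-y)/y$ gives

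$$\mathbb E[R^*]\le g/y+\ell^2kp/z=o(g).\tag{4}$$

It therefore suffices to compare losses.

**Lemma 14.** $\mathcal L^{\rm ES}\ge(1-o(1))\,gT$.

*Proof.* Fix $t$ and $j$, and consider the event that $\mathcal E$ and all of the following hold:

- $\zeta_{m_t,j}>y+\delta$, and $\zeta_{m_t,i}<y-\delta$ for all $i\ne j$;
- $\zeta_{m,j}<z-\delta$ for all $m\le M$;
- $\theta_j<y-1$, and $\theta_i<y-\delta$ for all $i\ne j$.

Since $kq$, $Mp$ and $p/q$ tend to zero, this event has probability $(1-o(1))q$. On it, $v_j$ is never played, and $u_j$ is the only action with positive estimated mean in period $t$. So $u_j$ is played, at a loss of at least $\gamma$. Sum over $t$ and $j$. ∎

**Lemma 15.** $\mathcal L^{\rm TS}=o(gT)$.

*Proof.* By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes $o(1)$. On $\mathcal E$, playing a probe loses $O(\ell^{5/2})$ and playing $u_j$ loses $O(\gamma\sqrt\ell)$.

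Let $\mathcal F$ be the event that $\theta_j<z-\delta$ for all $j\le k$. The contribution of $\mathcal E\cap\mathcal F^c$ is $O(kp\,\ell^{5/2}T)=o(gT)$. On $\mathcal E\cap\mathcal F$ there are three sources of loss.

First, each probe is played at most once. This contributes $O(k\ell^{5/2})=o(gT)$.

Second, playing $u_j$ after $v_j$ requires $\theta_j\ge y-\delta$ and loses at most $\gamma\delta$. This contributes at most $2kq\gamma\delta T=o(gT)$.

Third, suppose $u_j$ is played in period $t$ before $v_j$ has been played. Then $t$ is eligible for $j$. Moreover, no earlier period $s$ had both $\zeta_{m_s,j}>z+2\delta$ and $\zeta_{m_s,i}<z-\delta$ for all $i\ne j$. In such a period, $v_j$ would have had estimated mean at least $\ell$ and exceeded every other action. Such periods occur independently, each with probability at least $p/2$. This source therefore contributes at most

$$k\cdot O(\gamma\sqrt\ell)\sum_{t\ge0}2q(1-p/2)^t=O(g\sqrt\ell/p)=O(gT/\sqrt\ell).\qquad∎$$

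By (4) and Lemmas 14 and 15, the difference in Bayesian regret is at least $(1-o(1))gT$. Also,

$$\mathbb E[\Delta(\theta)]=O(\ell^{5/2}),\qquad g\ge\tfrac12\,\ell^{-10}\min\{1,\sqrt{K/M}\}.$$

The inequality of Theorem 6 thus holds strictly for large $M$.

Finally, give the last coordinate of $\theta$ prior variance $\eta^2$ and let $\eta\to0$. For each fixed action sequence, the models converge almost surely to those analyzed above, and limiting ties have probability zero. By dominated convergence, both Bayesian regrets and $\mathbb E[\Delta(\theta)]$ converge. The inequality therefore persists for a positive definite prior. ∎
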